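# Root-n Averages from Stagewise Regression Stopped by Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted averages of machine learning predictions over the training sample. Bajari, Nekipelov, Ryan and Yang (2015) state that such averages are root-n normal when the predictor converges uniformly at rate $n^{-1/3}$ and the weights converge faster than $n^{-1/6}$. We remove both rates for incremental forward stagewise regression with small steps over a bounded VC-type dictionary, such as decision trees of fixed size. The algorithm is stopped by ordinary validation and is neither undersmoothed nor debiased. For outcomes in $[0,1]$ and weights of bounded variation relative to the dictionary, the averages have error $O_p(n^{-1/2+\gamma})$ for every $\gamma>0$. The error is $O_p(n^{-1/2})$ if the fitted values are bounded in probability, or if the population fit can be approximated at some polynomial rate. If the population path also slows to zero speed, the averages are asymptotically normal and efficient. Estimated weights then need only be consistent, provided the average is centered at the estimated weight. We also show that the LASSO, tuned in the same way, can miss the root-n rate by a power of $n$.

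# 1 Introduction

A demand model is often fitted on one sample and tuned for predictive accuracy on a second. Its predictions are then averaged over stores, products or promotions. We ask whether such averages have standard asymptotics when nothing in the procedure was designed for them.

Theorem 3 of Bajari, Nekipelov, Ryan and Yang (2015), henceforth BNRY, gives a positive answer from two rate conditions. The predictor must converge uniformly at the cube-root rate, and the estimated weights must converge faster than $n^{-1/6}$. These conditions are demanding. They are also insufficient: Section 4.3 gives a validation-tuned LASSO that satisfies them and whose average is not root-n consistent. A correct theorem must therefore use some property of the algorithm.

We prove such a theorem for incremental forward stagewise regression, one of the algorithms in BNRY. With a dictionary of trees it is a form of boosting. It may start from any given predictor with values in $[0,1]$. We require a bounded VC-type dictionary, steps of size $o(1/(\sqrt n\log n))$, and weights that are bounded multiples of mixtures of dictionary elements.

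The averages then converge at nearly the parametric rate for every distribution. They converge at exactly that rate if the fitted values are bounded in probability, or if the population fit can be approximated at any polynomial rate. One more condition, on the population path, gives efficient normal limits. The predictor need not be consistent. The weights may be estimated from the same data at any rate, if the average is centered at the estimated weight.

For example, take the dictionary of orthant indicators and covariates with a density on $[0,1]^d$. Normality then holds for every Hölder regression function that is not constant near the corner $(1,\dots,1)$, whatever its exponent and whatever the dimension. This includes Hölder classes over which no estimator attains the rate $n^{-1/4}$.

The proof rests on a cancellation. Late in the run, successive steps nearly offset each other. Their average is a function of small norm whose inner product with the residuals is almost the largest in the dictionary. If moving in this direction does not improve the validation loss, the inner product must be due to sampling noise. Noise in a direction of small norm is small, so all the residual inner products are small.

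Section 2 describes the estimator. Section 3 reviews earlier work and derives the results. Section 4 gives examples and counterexamples, and Section 5 concludes.

# 2 Model

## 2.1 Weighted Averages

Let $(X,D)$ have law $P$, with $D\in[0,1]$, and let $\theta(x)=E[D\mid X=x]$. We have a training sample of size $n$ with empirical measure $P_n$, and a validation sample of size $n'$ with empirical measure $P'$. The empirical measure of the pooled sample is $Q$. We write $\|\cdot\|_n$, $\|\cdot\|_Q$ and $\|\cdot\|_P$ for the $L^2$ norms under $P_n$, $Q$ and $P$, and set $\sigma=n^{-1/2}$. Suprema are assumed measurable, and the constant $C$ may change from line to line.

As in equations (12) and (13) of BNRY, the parameter and its estimator are
$$
\alpha(w)=E[w(X)\theta(X)],\qquad \widehat\alpha(w)=\frac1n\sum_{i=1}^n w(x_i)\widehat\theta(x_i).
$$

## 2.2 Incremental Forward Stagewise Regression

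Fix a dictionary $\mathcal A$ of functions of $x$, a starting predictor $f$ and a step size $\delta=\delta_n>0$. Set $\theta_0=f$ and iterate
$$
\rho_k=D-\theta_k(X),\qquad c_k=\max_{a\in\mathcal A}P_n(a\rho_k),\qquad \theta_{k+1}=\theta_k+\delta a_k. \tag{1}
$$
Here $a_k$ attains the maximum, which we assume exists.

**ASSUMPTION 1** *Suppose that*

*(i) The two samples are independent and i.i.d. from $P$, and $n'/n$ is bounded away from zero and infinity. The function $f$ is nonrandom with values in $[0,1]$.*

*(ii) $\mathcal A=-\mathcal A$ and $|a|\le1$ for all $a\in\mathcal A$. For some constants $A$ and $\nu$, the covering numbers satisfy $N(\varepsilon,\mathcal A,L^2(\mu))\le(A/\varepsilon)^\nu$ for all $\varepsilon\le1$ and all finitely supported probability measures $\mu$.*

*(iii) $\delta=o(1/(\sqrt n\log n))$.*

Part (ii) holds for $\pm1$-valued trees on $\mathbb R^d$ with a fixed number of leaves, and for signed indicators of orthants or rectangles. It survives the addition of finitely many bounded fitted models. If $f$ or such models come from an independent sample, we condition on that sample.

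Let $K$ be the set of mixtures $\int a\,d\lambda(a)$, where $\lambda$ is a probability measure on $\mathcal A$. The *variation* of $w$ is $\|w\|_K=\inf\{M:w\in MK\}$. By symmetry,
$$
c_k=\sup_{w\in K}\,|P_n(w\theta_k)-P_n(wD)|. \tag{2}
$$

## 2.3 Stopping by Validation

Let $V_k=P'(D-\theta_k)^2$. We call $\widehat k$ a *validation stop* if $\widehat k\delta\le n$ and
$$
V_{\widehat k+j}\ge V_{\widehat k}\ \text{ for } j=1,\dots,n,\qquad\text{or else}\qquad \widehat k\delta\ge n/2. \tag{3}
$$
Once $\delta\le1/2$, the minimizer of $V_k$ over $k\le n/\delta$ is a validation stop. So is the best iterate found by early stopping with patience $n$ and the same horizon.

Throughout, $\widehat k$ is any validation stop, and $\widehat\theta=\theta_{\widehat k}$. Neither (1) nor (3) involves the weights.

# 3 Model Averaging and Early Stopping

There are three established routes to root-n averages.

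The first corrects for one target at a time. Building on the influence function calculations of Newey (1994), Chernozhukov et al. (2018) do this under a condition on the product of two nuisance errors. Gu, Yin, Cai and Fan (2026) sharpen that condition with balancing weights.

The second constructs a predictor to serve many targets. Bickel and Ritov (2003) named this the plug-in property and showed that it cannot hold for all bounded weights. Cho, Mukhin, Gan and Malenica (2024) give a kernel construction. Multicalibration algorithms boost until residual moments are small (Hébert-Johnson et al., 2018; Ye and Li, 2026).

The third route is closest to ours. It keeps the learner and restricts its tuning. Van der Laan, Benkeser and Cai (2021) prove efficiency for the highly adaptive lasso, which uses the orthant dictionary. They assume that the true function has finite variation and impose an undersmoothing condition. García Meixide et al. (2026) treat a principal-component version. Qiu, Luedtke and Carone (2021) also allow a cross-validated number of terms in a series built on an initial fit, under $n^{-1/4}$ rate conditions.

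These papers cover more general functionals than we do. For the averages of BNRY, our results need no correction step, no undersmoothing, no finite variation of $\theta$ and no rate for the learner. For a single known weight, $P_n(wD)$ is of course already efficient. The question is whether fitted values tuned only for prediction inherit this property.

Several ideas below come from elsewhere. Freund, Grigas and Mazumder (2017) observed that (1) is subgradient descent on the largest residual correlation. Efron et al. (2004) studied its small-step limit, and Zhang and Yu (2005) studied prediction under early stopping. Błasiok et al. (2023) connect local optimality of a loss with calibration.

## The stagewise path

Let $\bar K$ be a closed, convex, symmetric subset of the unit ball of a Hilbert space. Put $h(x)=\sup_{v\in\bar K}\langle v,x\rangle$, and let $|\partial h|(x)$ be the least norm of a maximizer.

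We use the following facts from Brezis (1973, Theorems 3.1 and 3.2). From each starting point there is a unique Lipschitz path $y(s)$, the *flow*, such that $-y'(s)$ maximizes $\langle v,y(s)\rangle$ over $\bar K$. Derivatives are taken from the right and exist at every $s$. The *speed* $\|y'(s)\|=|\partial h|(y(s))$ is nonincreasing. For every $z$ and $s>0$,
$$
\frac{d}{ds}h(y(s))=-\|y'(s)\|^2,\qquad \|y'(s)\|\le|\partial h|(z)+\frac{\|y(0)-z\|}{s}. \tag{4}
$$

It follows that $h(y(r))\ge h(y(s))+(s-r)\|y'(s)\|^2$ for $r\le s$. Also $\frac{d}{ds}\|y-z\|^2\le2(h(z)-h(y))$. Integrating gives
$$
2s\,h(y(s))+s^2\|y'(s)\|^2\le\|y(0)\|^2,\qquad h(y(s))\le h(z)+\frac{\|y(0)-z\|^2}{2s}. \tag{5}
$$

Now suppose a Lipschitz path $x(s)$ starts at $y(0)$, with $-x'\in\bar K$ and $\langle-x',x\rangle\ge h(x)-\tau$. Then $\langle x'-y',x-y\rangle\le\tau$, so
$$
\|x(s)-y(s)\|^2\le2\tau s. \tag{6}
$$

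We apply these facts in $L^2(P_n)$, with $\bar K$ the closure of $K$, so that $c_k=h(\rho_k)$. The linear interpolation of the residuals satisfies (6) with $\tau=2\delta$. Hence $\rho_{k+j}$ is within $2\delta\sqrt j$ of the flow started at $\rho_k$ and run for time $j\delta$.

Write $\rho(s)$ for the flow started at $\rho_0$, $\kappa(s)$ for its speed, and $c(s)=h(\rho(s))$. Since $\|\rho_0\|_n\le1$, (5) gives
$$
\kappa(s)\le1/s,\qquad c(s)\le1/(2s). \tag{7}
$$

The distance between $\rho_k$ and $\rho(k\delta)$ is bounded only by $2\delta\sqrt k$, which can be far larger than $\sigma$. The next lemma avoids this loss by restarting the flow at geometrically spaced times. Its logarithm resembles the one in last-iterate bounds for subgradient methods (Shamir and Zhang, 2013).

**LEMMA 1** *Fix $\chi\in(0,1)$. For $k\ge0$ and $m\ge1$, put $t=k\delta$, $b=\kappa(\chi t)$ and $v=m^{-1}\sum_{j=0}^{m-1}a_{k+j}\in K$. Then*
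$$
\|v\|_n\le b+\frac{C_\chi}{\sqrt m},\qquad P_n(v\rho_k)\ge c_k-C_\chi\,\delta\,\{mb^2+\log(1+m)\}. \tag{8}
$$
*Moreover, with an absolute constant $C$,*
$$
c_k\le13\,c(t/6)+C\delta\log(2+k). \tag{9}
$$

*Proof:* Let $S(k,j)$ be the speed at time $j\delta$ of the flow started at $\rho_k$. In (4), take $z$ to be the flow from $\rho_{k-i}$ at time $i\delta$. For $j\ge1$ and $0\le i\le k$ this gives
$$
S(k,j)\le S(k-i,i)+2\sqrt i/j. \tag{10}
$$

Set $L=2+4/(1-\chi)$ and $(k_0,j_0)=(k,j)$. While $k_l>Lj_l$, apply (10) with $i=2j_l$, passing to $(k_{l+1},j_{l+1})=(k_l-2j_l,\,2j_l)$. When first $k_l\le Lj_l$, apply it with $i=k_l$. The error terms are bounded by a geometric series, so $S(k,j)\le\kappa(k_l\delta)+C_\chi/\sqrt j$.

If $l\ge1$, then $k_l>(L/2-1)j_l$ and $k-k_l<2j_l$. Hence $k_l\ge\chi k$, which also holds if $l=0$. Speeds are nonincreasing and at most one, so the flow $y$ started at $\rho_k$ satisfies
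$$
\|y'(s)\|_n\le b+C_\chi(1+s/\delta)^{-1/2}\qquad(s\ge0). \tag{11}
$$
Integrate (11) over $[0,m\delta]$ and use $\|\rho_{k+m}-y(m\delta)\|_n\le2\delta\sqrt m$. This gives the first part of (8).

By (4) and (11),
$$
h(y(j\delta))\ge c_k-2j\delta b^2-C_\chi\delta\log(1+j). \tag{12}
$$
Taking the inner product of $\rho_{k+j}$ with $-y'(j\delta)\in\bar K$ gives
$$
c_{k+j}\ge h(y(j\delta))-2\delta\sqrt j\,\|y'(j\delta)\|_n .
$$
Thus $c_{k+j}\ge c_k-C_\chi\delta\{mb^2+\log(1+m)\}$ for $j<m$. The second part of (8) now follows from
$$
2m\delta\,P_n(v\rho_k)\ge\|\rho_k\|_n^2-\|\rho_{k+m}\|_n^2\ge\sum_{j<m}(2\delta c_{k+j}-\delta^2).
$$

For (9), take $\chi=1/3$ and $k\ge1$, the case $k=0$ being trivial. By (5) with $z=\rho(t)$, we have $h(y(t))\le c(t)+2\delta$. By (4), $tb^2\le6c(t/6)$. Substitute both into (12) with $j=k$. *Q.E.D.*

## Comparing the two samples

We first bound the entropy of $K$. For each $q\in[2,\infty)$ there is $p_q\in[1,2)$ such that, for all finitely supported $\mu$,
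$$
\log N(\varepsilon,K,L^q(\mu))\le C_q\,\varepsilon^{-p_q}. \tag{13}
$$
Bounds of this kind are known (Carl, Kyrezi and Pajor, 1999). For completeness we derive (13) by Maurey's sampling argument.

Since $|a|\le1$, the $L^q(\mu)$ covering numbers of $\mathcal A$ are at most $C\varepsilon^{-\nu'}$, with $\nu'=q\nu/2$. Replace each dictionary element by a point $a$ of an $\varepsilon$-net. Write $a=\pi a+(a-\pi a)$, where $\pi a$ is the nearest point of a $u$-net and $\varepsilon<u<1$.

Mixtures of the $\pi a$ have $\varepsilon$-entropy at most $Cu^{-\nu'}\log(3/\varepsilon)$, by covering the coefficients in $\ell^1$. A mixture of the $a-\pi a$ is within $\varepsilon$ of an average of $\lceil C_qu^2/\varepsilon^2\rceil$ of them, by sampling and Khintchine's inequality. The total entropy at radius $3\varepsilon$ is at most $C(u^{-\nu'}+u^2/\varepsilon^2)\log(3/\varepsilon)$. Taking $u=\varepsilon^{2/(\nu'+2)}$ proves (13).

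Put $\xi=1-p_2/2>0$ and $\mathbb G=\sqrt n(P_n-P')$. Let $[\cdot]_B$ denote truncation to $[-B,B]$.

**LEMMA 2** *Let Assumption 1 hold, and fix $\gamma\in(0,1)$ and $B\ge1$. There is $Z=O_p(1)$ such that, for all $u,v\in K$,*
$$
|\mathbb G(v\rho_0)|+|\mathbb G(vu)|\le Z\|v\|_Q^{\xi/2}, \tag{14}
$$
$$
|\mathbb G(vu)|\le Z\max(\|u\|_Q,\|v\|_Q)^{1-\gamma}. \tag{15}
$$
*For every $\beta\in\{1,\frac12,\frac14,\dots\}$, every $v\in K$ with $\|v\|_Q\le\beta$, and every $g\in\beta^{-1-\xi}K$,*
$$
|\mathbb G(v[\rho_0-g]_B)|\le Z\beta^{\xi^2/2}. \tag{16}
$$
*With probability tending to one,*
$$
\|v\|_Q\le2\|v\|_n+\sigma^{1-\gamma}\quad\text{for all }v\in K. \tag{17}
$$

*Proof:* Condition on the unordered pooled sample, so that the split is uniformly random. Draw $l=\min(n,n')$ observations without replacement from each part and pair them. Given the split, the average paired difference of a function $\phi$ has mean $(P_n-P')\phi$. The law of the pairs is invariant to swaps within pairs. Jensen's and Hoeffding's inequalities therefore give
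$$
E\exp(\lambda\mathbb G\phi)\le\exp\{\lambda^2n(n+n')\|\phi\|_Q^2/l^2\}.
$$
By Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8), a class $F$ that contains zero and has radius $R$ satisfies
$$
E\sup_F|\mathbb G|\le C\int_0^R\sqrt{\log N(\varepsilon,F,L^2(Q))}\,d\varepsilon .
$$
We apply this to three classes, always choosing nets inside the set being covered.

For (14), restrict to $\|v\|_Q\le\beta$. The radius is at most $\beta$ and the entropy is at most $C\varepsilon^{-p_2}$. The expected supremum is at most $C\beta^\xi$.

For (15), restrict to $\|u\|_Q,\|v\|_Q\le\beta$ and take $q=4/\gamma$. Hölder's inequality and the bound $|u|,|v|\le1$ give
$$
\|uv-u'v'\|_Q\le\beta^{1-2/q}\big(\|u-u'\|_{L^q(Q)}+\|v-v'\|_{L^q(Q)}\big).
$$
By (13), the expected supremum is at most $C\beta^{1-\gamma/2}$.

For (16), first cover $v$ at radius $\varepsilon/(2B)$. For each center $v'$ of nonzero norm, cover $K$ at radius $\varepsilon\beta^\xi/2$ under the probability measure proportional to $v'^2Q$. The entropy of the class is then at most $C(\varepsilon\beta^\xi)^{-p_2}$, and its radius is at most $B\beta$. The expected supremum is at most $C\beta^{\xi-\xi p_2/2}=C\beta^{\xi^2}$.

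Divide the three suprema by $\beta^{\xi/2}$, $\beta^{1-\gamma}$ and $\beta^{\xi^2/2}$ respectively, and sum over dyadic $\beta$. The sum has bounded expectation, and a multiple of it serves as $Z$.

Finally, (15) gives $\|v\|_Q^2\le\|v\|_n^2+Z\sigma\|v\|_Q^{1-\gamma}$. Hence $\|v\|_Q\le\max\{\sqrt2\|v\|_n,(2Z\sigma)^{1/(1+\gamma)}\}$. This implies (17), because $1/(1+\gamma)>1-\gamma$. *Q.E.D.*

Inequality (17) is related to the low-noise bounds of Srebro, Sridharan and Tewari (2010).

## The stopping point

Write $t=\widehat k\delta$, $\widehat c=c_{\widehat k}$ and $\widehat\rho=\rho_{\widehat k}$. Then $\widehat\rho=\rho_0-g$, where $g=\widehat\theta-f\in tK$. For $\eta>0$, let $E_\eta$ be the event $\{\widehat c>\eta\sigma\}$.

Assumption 1(iii) implies $\delta\log(2+n/\delta)=o(\sigma)$. By (9) and (7), on $E_\eta$ and for large $n$,
$$
c(t/6)\ge\eta\sigma/14,\qquad t\sigma\le42/\eta. \tag{18}
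$$
In particular $t<n/2$, so the first alternative in (3) holds.

Fix $\chi,\gamma\in(0,1)$ and set
$$
\beta=\max\{\kappa(\chi t),\sigma^{1-\gamma}\},\qquad m=\lceil\beta^{-2}\log n\rceil.
$$
For large $n$ we have $m\le n$. Let $v$ be the average of the next $m$ steps, as in Lemma 1. Then $\|v\|_n\le2\beta$ for large $n$, and (17) gives $\|v\|_Q\le5\beta$.

The inequality $V_{\widehat k+m}\ge V_{\widehat k}$ says that
$$
P'(v\widehat\rho)\le m\delta\,P'v^2/2\le C\delta\log n .
$$
By (8), $P_n(v\widehat\rho)\ge\widehat c-C_\chi\delta\log n$. So on $E_\eta$, outside an event of vanishing probability,
$$
\sqrt n\,\widehat c\le\mathbb G(v\widehat\rho)+o(1),\qquad v\in K,\quad\|v\|_Q\le5\beta. \tag{19}
$$
Combining this with (14) gives
$$
\sqrt n\,\widehat c\le Z(1+t)(5\beta)^{\xi/2}+o(1). \tag{20}
$$

This bound handles bounded $t$. For large $t$ we use one further assumption. Let $\theta^*-f$ be the $L^2(P)$ projection of $\theta-f$ onto the closed span of $\mathcal A$. We call $\theta^*$ the population fit. It need not equal $\theta$.

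**ASSUMPTION 2** *At least one of the following holds.*

*(a) The maximum of $|\widehat\theta|$ over the covariates in the two samples is $O_p(1)$.*

*(b) For some $r>0$, $\inf_{u\in MK}\|\theta^*-f-u\|_P=O(M^{-r})$ as $M\to\infty$.*

The uniform rate in BNRY implies (a). Condition (b) concerns only the population, and $r$ may be unknown and arbitrarily small. Unless stated otherwise, $P$, $f$ and $\mathcal A$ do not vary with $n$.

**LEMMA 3** *Under Assumptions 1 and 2, for every $\eta>0$,*
$$
\lim_{T\to\infty}\limsup_{n\to\infty}\Pr(E_\eta\cap\{t>T\})=0.
$$

*Proof:* Fix $\epsilon>0$ and take $\chi=1/3$. We work on $E_\eta$ and discard events of total probability at most $\epsilon$ for large $n$. Constants may depend on $\eta$ and $\epsilon$. By (19), it suffices to bound $|\mathbb G(v\widehat\rho)|$, for large $t$, by a constant times a negative power of $t$.

*Case (a).* Choose $B$ so that $|\widehat\rho|\le B$ on the pooled sample, outside a discarded event. Choose $\gamma$ with $(1-\gamma)(1+\xi)>1$. By (7) and (18), $\|v\|_Q\le Ct^{-(1-\gamma)}$ for $t\ge1$.

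Round this bound up to a dyadic number $\beta'$. For large $t$ we have $\beta'\le1$ and $t\le\beta'^{-1-\xi}$. Then (16) gives $|\mathbb G(v\widehat\rho)|\le Z\beta'^{\xi^2/2}$, as required.

*Case (b).* Put $e=D-\theta^*(X)$, so that $P(ue)=0$ for $u\in K$. By (13), the class $\{ue:u\in K\}$ has a finite uniform entropy integral with square-integrable envelope $|e|$. It is therefore Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.2). Also $\sup_K|\|u\|_n^2-\|u\|_P^2|\to0$ in probability, and $P(u^2e^2)\to0$ uniformly over $K$ as $\|u\|_P\to0$.

For dyadic $M\ge1$, fix $g_M\in MK$ with $\|\theta^*-f-g_M\|_P\le CM^{-r}$. There are constants $R$ and $s_0\ge1$ such that, outside a discarded event,
$$
\sup_{u\in K}|P_n(ue)|\le R\sigma,\qquad \sup_{u\in K,\ \|u\|_n\le2/s_0}|P_n(ue)|\le\frac{\eta\sigma}{28},
$$
$$
\|\theta^*-f-g_M\|_n^2\le RM^{-r}\quad\text{for all dyadic }M\ge1.
$$
The last line follows from Markov's inequality applied to $\sum_MM^r\|\theta^*-f-g_M\|_n^2$.

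Let $x(s)=\rho(s)-e$ and $F(s)=\|x(s)\|_n^2$. For $s_0\le s\le t/6$, (18) gives $c(s)\ge\eta\sigma/14$, and (7) gives $\kappa(s)\le1/s_0$. Hence
$$
F'(s)=-2c(s)-2P_n(\rho'(s)e)\le-c(s). \tag{21}
$$

Let $M$ be the largest dyadic number not exceeding $s$. Then $x(s)$ is the sum of $\theta^*-f-g_M$ and an element of $2s\bar K$. Taking the inner product with $x(s)$ gives
$$
F(s)\le\sqrt{F(s)RM^{-r}}+2s\{c(s)+R\sigma\}.
$$
Therefore $F(s)\le C_1\{s^{-r}+s\,c(s)\}$ for a constant $C_1$. Together with (21), this yields $sF'(s)\le s^{-r}-F(s)/C_1$.

Choose $0<2\zeta<\min(r,1/C_1)$. Then $(s^{2\zeta}F)'\le s^{2\zeta-1-r}$, which is integrable at infinity. Since $\|x(s_0)\|_n\le\sqrt R+1+s_0$, we obtain $F(s)\le Cs^{-2\zeta}$ on $[s_0,t/6]$. For $t\ge12s_0$, integrating (21) gives
$$
\frac{t}{12}\,c(t/6)+\frac{t^2}{288}\,\kappa(t/6)^2\le\int_{t/12}^{t/6}c(s)\,ds\le Ct^{-2\zeta}.
$$
With (18) and $\delta\le\sigma$, this implies
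$$
\sigma+\kappa(t/6)\le Ct^{-1-\zeta},\qquad
\|\widehat\theta-\theta^*\|_n\le2\sqrt{\delta t}+t\kappa(t/6)+\sqrt{F(t/6)}\le Ct^{-\zeta}. \tag{22}
$$

Now take $M$ to be the largest dyadic number not exceeding $t^{\xi/4}$. Put $u=(g-g_M)/(2t)\in K$. After decreasing $\zeta$ if necessary, (22) gives $\|u\|_n\le Ct^{-1-\zeta}$.

The exponent $\zeta$ does not depend on $\gamma$, so we may choose $\gamma$ with $(1+\zeta)(1-\gamma)^2>1$. By (17), (19) and (22), both $\|u\|_Q$ and $\|v\|_Q$ are at most $Ct^{-(1+\zeta)(1-\gamma)}\le C/t$. Since $\widehat\rho=\rho_0-g_M-2tu$, inequalities (14) and (15) give
$$
|\mathbb G(v\widehat\rho)|\le CZ\left\{t^{-\xi/4}+t^{\,1-(1+\zeta)(1-\gamma)^2}\right\}.
$$
Both exponents are negative. *Q.E.D.*

## Convergence rates for averaged predictions

Let $\rho_\infty(s)$ be the flow in $L^2(P)$ started at $D-f$, with $\bar K$ now the $L^2(P)$ closure of $K$. Denote its speed by $\kappa_\infty(s)$ and put $c_\infty(s)=\sup_{u\in K}P(u\rho_\infty(s))$. This population path ends at
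$$
t^*=\inf\{s:c_\infty(s)=0\}\in[0,\infty].
$$
Bungert and Burger (2020) study such flows near their end point.

**ASSUMPTION 3** *$t^*>0$, and $\kappa_\infty(s)\to0$ as $s\uparrow t^*$.*

By (5), this is automatic when $t^*=\infty$. Section 4.1 gives a sufficient condition that does not mention the flow.

**THEOREM 1** *Let Assumption 1 hold, let $\widehat k$ be a validation stop, and put*
$$
R_n=\sup_{w\in K}|\widehat\alpha(w)-P_n(wD)|.
$$

*(i) $R_n=O_p(n^{-1/2+\gamma})$ for every $\gamma>0$.*

*(ii) Under Assumption 2, $R_n=O_p(n^{-1/2})$.*

*(iii) Under Assumptions 2 and 3, $R_n=o_p(n^{-1/2})$.*

*In (i), and in (ii) under Assumption 2(a), $P$, $f$ and $\mathcal A$ may vary with $n$ as long as $A$ and $\nu$ are fixed.*

*Proof:* By (2), $R_n=\widehat c$.

(i) Take $\gamma<1$ and $\chi=1/3$. It suffices to work on $E_1$, where $t\le42\sqrt n$. If $t\le1$, use (20).

If $t>1$, then $\|g\|_n\le2+2\sqrt{\delta t}\le3$ for large $n$. By (7), (17) and (18), the $Q$-norms of $g/t$ and $v$ are at most $Ct^{-(1-\gamma)}$. Now (19), (14) and (15) give $\sqrt n\,\widehat c\le CZt^{2\gamma}+o(1)=O_p(n^\gamma)$.

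(ii) On $E_1\cap\{t\le T\}$, inequality (20) bounds $\sqrt n\,\widehat c$ by an $O_p(1)$ variable. Lemma 3 handles $E_1\cap\{t>T\}$.

Lemmas 1 and 2 and case (a) of Lemma 3 use only the constants in Assumption 1 and the bound $B$. This proves the final sentence of the theorem.

(iii) Fix $\varepsilon>0$, and choose $0<t_1<t_2<t_3<t^*$ with $\kappa_\infty(t_1)<\varepsilon$. By (13),
$$
\Delta_n=\sup\{|(P_n-P)(u(\rho_0-u'))|:u\in K,\ u'\in t_3K\}=o_p(1).
$$
On $[0,t_3]$, the interpolated residuals satisfy (6) in $L^2(P)$ with $\tau=2\delta+2\Delta_n$. They also satisfy it in $L^2(P_n)$ with $\tau=2\delta$. In each space $h$ is 1-Lipschitz, so
$$
\max_{k\delta\le t_3}|c_k-c_\infty(k\delta)|+\sup_{s\le t_3}|c(s)-c_\infty(s)|=o_p(1).
$$
We have $c_\infty(t_3)>0$, while $\widehat c=o_p(1)$. So with probability tending to one, $t>t_3$ and
$$
\kappa(t_2)^2\le\frac{c(t_1)-c(t_2)}{t_2-t_1}<\varepsilon^2.
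$$

Take $\chi=t_2/t_3$ and $\gamma=1/2$. Then $\beta\le\varepsilon$ with probability tending to one, and (20) gives
$$
\Pr(E_\eta)\le\Pr(E_\eta\cap\{t>T\})+\Pr\{Z(1+T)(5\varepsilon)^{\xi/2}>\eta/2\}+o(1).
$$
The variable $Z$ does not depend on $\chi$. Let $n\to\infty$, then $\varepsilon\to0$, and then $T\to\infty$ using Lemma 3. *Q.E.D.*

We can now state the counterpart of Theorem 3 in BNRY. For an estimated weight, $\alpha(\widehat w)$ means $\int\widehat w\theta\,dP$.

**THEOREM 2** *Let Assumptions 1 and 2 hold, and let $\widehat k$ be a validation stop. Let $\widehat w$ depend on the data in any way, with $\|\widehat w\|_K=O_p(1)$. Then*
$$
\widehat\alpha(\widehat w)-\alpha(\widehat w)=O_p(n^{-1/2}).
$$
*Suppose also that Assumption 3 holds and that $\|\widehat w-w\|_P\to0$ in probability, where $\|w\|_K<\infty$. Then*
$$
\sqrt n\,\{\widehat\alpha(\widehat w)-\alpha(\widehat w)\}=\sqrt n(P_n-P)(wD)+o_p(1)\ \xrightarrow{d}\ N\big(0,\operatorname{Var}(w(X)D)\big).
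$$
*If in addition $\alpha(\widehat w)-\alpha(w)=P_n\varphi+o_p(n^{-1/2})$, with $P\varphi=0$ and $P\varphi^2<\infty$, then*
$$
\sqrt n\,\{\widehat\alpha(\widehat w)-\alpha(w)\}\xrightarrow{d}N\big(0,\operatorname{Var}(w(X)D+\varphi)\big).
$$

*Proof:* Since $\alpha(\widehat w)=P(\widehat wD)$,
$$
|\widehat\alpha(\widehat w)-\alpha(\widehat w)-(P_n-P)(\widehat wD)|\le\|\widehat w\|_K\,R_n.
$$
By (13), $\{uD:u\in MK\}$ is Donsker for every $M$. Hence $(P_n-P)(\widehat wD)=O_p(\sigma)$. If $\widehat w$ is consistent, asymptotic equicontinuity also gives $(P_n-P)((\widehat w-w)D)=o_p(\sigma)$. Apply Theorem 1 and the central limit theorem. *Q.E.D.*

For fixed $w$, the limit variance is the nonparametric efficiency bound for $n$ observations. It is estimated by the sample variance of $w(x_i)d_i$. The target involves the true $\theta$ even when $\theta^*\ne\theta$, as with stumps fitted to a nonadditive regression function.

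Centering at $\alpha(w)$ needs a condition beyond the rate in BNRY. For a bounded weight, $\widehat w=(1+n^{-1/4})w$ converges faster than $n^{-1/6}$, yet it shifts the target by $n^{-1/4}\alpha(w)$.

# 4 Examples

## 4.1 Verifying the Assumptions

**PROPOSITION 1** *If Assumption 3 fails, then for some finite $M$ the function $\theta^*-f$ lies in $M$ times the $L^2(P)$-closed convex hull of $\{0\}\cup\{a\in\mathcal A:\|a\|_P\ge1/M\}$.*

*Proof:* If $t^*=0$, then $\theta^*=f$. Otherwise $t^*<\infty$, and $\kappa_\infty\ge\kappa_*>0$ on $[0,t^*)$. The terminal residual is orthogonal to $K$, so $\rho_\infty(t^*)=D-\theta^*$. For $s<t^*$, (4) gives
$$
\|\rho_\infty(s)-\rho_\infty(t^*)\|_P\le\int_s^{t^*}\kappa_\infty^2/\kappa_*=c_\infty(s)/\kappa_*.
$$
An element $a$ with $\|a\|_P<\kappa_*/2$ therefore has $P(a\rho_\infty(s))\le c_\infty(s)/2$.

Take finite mixtures converging to the maximizer $-\rho_\infty'(s)$. The weight that they put on such elements must tend to zero. So $-\rho'_\infty(s)$ lies in the closed convex hull of the remaining elements. Integrate over $[0,t^*]$. *Q.E.D.*

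**COROLLARY 1** *Let $X$ have a density on $[0,1]^d$, let $f$ be constant, and let $\mathcal A=\{\pm\mathbf 1\{x\ge z\}:z\in[0,1]^d\}$. Let Assumption 1(i) and (iii) hold. If $\theta$ is Hölder continuous with any positive exponent, then Assumptions 1 and 2 hold. If also $\theta$ is not $P$-almost surely constant on any cube $[1-\varepsilon,1]^d$, then Assumption 3 holds.*

*Proof:* Orthants form a VC class, which gives Assumption 1(ii). Let $s\le1$ be a Hölder exponent of $\theta$. The step function $\theta(\lfloor jx\rfloor/j)$ is within $Cj^{-s}$ of $\theta$. Taking mixed differences shows that its variation is at most $2^d(j+1)^d$. Thus $\theta^*=\theta$, and Assumption 2(b) holds with $r=s/d$.

Given $M$, choose $\varepsilon$ so that each coordinate of $X$ exceeds $1-\varepsilon$ with probability less than $M^{-2}$. Every $a$ with $\|a\|_P\ge1/M$ is then constant on $[1-\varepsilon,1]^d$. Apply Proposition 1. *Q.E.D.*

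Here the admissible weights are the functions $w(x)=\lambda([0,x])$ for finite signed measures $\lambda$. They include indicators of half-open boxes and all functions with continuous mixed partial derivatives up to order $d$.

## 4.2 A Non-Normal Limit

Assumption 3 cannot simply be dropped. Let $\mathcal A=\{\pm1\}$, $f=0$, $w=1$ and $n'=n$, and let $D$ be Bernoulli with mean $1/2$. Assumption 2(b) holds, and the population path has speed one until it ends.

The algorithm climbs to the training mean and then stays within $\delta$ of it. The validation minimizer is therefore within $\delta$ of the smaller of the two sample means. So $\sqrt n(\widehat\alpha-\alpha)$ converges in distribution to the minimum of two independent $N(0,1/4)$ variables.

## 4.3 LASSO

Stagewise regression and the LASSO often have similar paths. For averages they can behave differently. The example below uses dictionaries that vary with $n$, as Theorem 1(i) permits.

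Let $X$ be uniform on $[0,1]$, let $D$ be an independent Bernoulli variable with mean $1/2$, and take $f=0$ and $n'=n$. Divide $[0,1]$ into $J=\lfloor n^{1/4}\rfloor$ equal cells $I_j$, and put $\tau=J^{-3/4}$. Use the dictionary
$$
\pm\tfrac12,\qquad\pm\tfrac12(1-\tau\pm\mathbf 1_{I_j}),\quad j\le J,
$$
with all choices of sign. The cells are disjoint, so the covering numbers are at most $C/\varepsilon^2$ for all $n$.

Let $g_\lambda$ minimize $P_n(D-g)^2$ plus $\lambda$ times the $\ell^1$ norm of the coefficients of $g$. Let $\widehat\lambda$ minimize the validation loss over $[0,1/4]$.

**PROPOSITION 2** *In this example $\sup_x|g_{\widehat\lambda}(x)-\theta(x)|=o_p(n^{-1/3})$. Yet $\alpha(1)-P_ng_{\widehat\lambda}\ge n^{-7/16}/40$ with probability tending to one.*

*Proof:* Let $\pi_j$ and $y_j$ be the training frequency and the mean outcome in cell $j$. Primes denote the validation counterparts. Uniformly in $j$, $J\pi_j$ and $J\pi'_j$ tend to one in probability. By Hoeffding's inequality,
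$$
\Delta=\max_j|y_j-1/2|=O_p\big(\sqrt{J\log J/n}\big).
$$
The statements below hold with probability tending to one.

We first solve the LASSO. For $\lambda\in(0,1/4]$, let $r_j$ be $y_j-b$ truncated at $\pm\tau\lambda/\pi_j$. Choose $b$ so that $\sum_j\pi_jr_j=\lambda$, which is possible because $J\tau>1$. Put $b_j=y_j-b-r_j$.

Every truncation level exceeds $\lambda$, so $1/2-\Delta-\lambda\le b\le1/2+\Delta$. It follows that $|b_j|\le2\Delta$. Since $J\Delta\to0$, we have $b>\sum_j|b_j|$.

The function equal to $b+b_j$ on $I_j$ is therefore a nonnegative combination of $\frac12$ and the elements $\frac12(1-\tau+\operatorname{sign}(b_j)\mathbf 1_{I_j})$ with $b_j\ne0$. Its residual has inner product $\lambda/2$ with each of these, and at most $\lambda/2$ with every dictionary element. These are the optimality conditions, so this function is $g_\lambda$. In particular,
$$
P_ng_\lambda=P_nD-\lambda,\qquad |g_\lambda-y_j|\le2J^{1/4}\lambda\ \text{ on } I_j. \tag{23}
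$$
Both statements also hold at $\lambda=0$.

Up to a constant, the validation loss is $W(\lambda)^2=\sum_j\pi_j'(y_j'-g_\lambda(I_j))^2$. Chebyshev's inequality, conditional on the covariates, gives
$$
\sum_j\pi_j'(y_j'-y_j)^2=\frac{J}{2n}(1+o_p(1)),\qquad\sum_j\pi_j'(y_j'-\tfrac12)^2=\frac{J}{4n}(1+o_p(1)).
$$
By (23), every $\lambda\le J^{1/4}\sigma/20$ has $W(\lambda)\ge0.6\sqrt{J/n}$.

At $\lambda=J^{3/8}\sigma$, the truncation levels exceed $2\Delta+\lambda$. Then $g_\lambda$ is the constant $P_nD-\lambda$, and $W(\lambda)=(1/2+o_p(1))\sqrt{J/n}$. Hence $\widehat\lambda>J^{1/4}\sigma/20$, and (23) proves the second claim.

Finally, $|g_\lambda-(P_nD-\lambda)|\le4\Delta$ everywhere. Since $W(\widehat\lambda)=O_p(\sqrt{J/n})$, this forces $\widehat\lambda=O_p(\sqrt{J\log J/n})$. The uniform error is of the same order, which is $o_p(n^{-1/3})$. *Q.E.D.*

# 5 Conclusion

For small-step stagewise regression over a bounded VC-type dictionary, tuning for prediction already controls the bias of in-sample averages with weights of bounded variation. The error is nearly parametric for every distribution and is parametric under Assumption 2. Adding Assumption 3 gives efficient normal limits. The argument uses neither of the rate conditions in BNRY, and the LASSO example shows that those conditions alone would not suffice.

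The results do not cover averages over a new population, which is what the promotional lift estimates in BNRY require. They also do not cover boosting with a fixed learning rate or with an inexact search over trees. We do not know whether Assumption 2 can be removed from Theorem 1(ii).

# References

Bajari, P., D. Nekipelov, S. P. Ryan, and M. Yang (2015). Demand estimation with machine learning and model combination. Working paper, February 4.

Bickel, P. J. and Y. Ritov (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics 31*, 1033–1053.

Błasiok, J., P. Gopalan, L. Hu, and P. Nakkiran (2023). When does optimizing a proper loss yield calibration? *Advances in Neural Information Processing Systems 36*.

Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Bungert, L. and M. Burger (2020). Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. *Journal of Evolution Equations 20*.

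Carl, B., I. Kyrezi, and A. Pajor (1999). Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society 60*.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal 21*, C1–C68.

Cho, B., Y. Mukhin, K. Gan, and I. Malenica (2024). Kernel debiased plug-in estimation: Simultaneous, automated debiasing without influence functions for many target parameters. *International Conference on Machine Learning*.

Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani (2004). Least angle regression. *Annals of Statistics 32*.

Freund, R. M., P. Grigas, and R. Mazumder (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Annals of Statistics 45*.

García Meixide, C., M. Wang, A. Schuler, and M. J. van der Laan (2026). Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204.

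Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hébert-Johnson, Ú., M. P. Kim, O. Reingold, and G. N. Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica 62*.

Qiu, H., A. Luedtke, and M. Carone (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. *Bernoulli 27*.

Shamir, O. and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *International Conference on Machine Learning*.

Srebro, N., K. Sridharan, and A. Tewari (2010). Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems 23*.

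van der Laan, M. J., D. Benkeser, and W. Cai (2021). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Ye, H. and H. Li (2026). Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364.

Zhang, T. and B. Yu (2005). Boosting with early stopping: Convergence and consistency. *Annals of Statistics 33*.
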